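# Fork Preference Distillation in a Full Vocabulary: Recovery Times and a Critical Fork Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) is slow to recover a token that the teacher prefers but the student produces with small probability $\epsilon$. Fork Preference Distillation (FPD) adds a Bradley–Terry comparison of weight $\lambda$ between this token and one rival. It is known to recover in $O(\log(1/\epsilon)/\lambda)$ steps when the vocabulary has two tokens. We determine its exact-gradient recovery time for every finite vocabulary. With three or more tokens there is an explicit critical weight $\lambda_c$. Above it, recovery takes $\Theta(1/(\sqrt\epsilon\log(1/\epsilon)))$ steps for every fixed positive initialization of the other tokens. Below it, almost every initialization has either this rate or a logarithmic rate, which we compute up to an additive constant. Under sampled-token updates with at least four tokens, the expected time is $\epsilon^{-1/2+o(1)}$ for every $\lambda>0$, against $\epsilon^{-1+o(1)}$ for OPD. Pooling all other tokens into one rival gives logarithmic recovery for every vocabulary, weight, step size and initialization.

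## 1 Introduction

On-policy distillation trains a student language model on its own generations with token-level feedback from a teacher (Agarwal et al., 2024; Gu et al., 2024). Under reverse KL, the gradient on a token's logit carries a factor of that token's student probability. A token that the student has almost ruled out is therefore learned slowly, however much the teacher prefers it.

Song et al. (2026) proposed FPD to remove this bottleneck. A frozen foil policy names a rival $b$ to the teacher's choice $a$, and an extra loss matches the teacher's odds on $\{a,b\}$. Their main result reduces the recovery time from $\Theta(1/(\epsilon\log(1/\epsilon)))$ to $O(\log(1/\epsilon)/\lambda)$ when $a$ and $b$ are the only tokens. For larger vocabularies, they bound the time until $a$ overtakes $b$ under an assumption on the trajectory. They note that the probability of $a$ may still be small at that point.

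We follow the dynamics until this probability has recovered. The comparison raises the logit of $a$ by exactly the amount that it lowers the logit of $b$. If it pulls gently, reverse KL can keep $b$ close to the remaining tokens, and they all descend together. If it pulls too hard, $b$ separates from them. Then $a$ and $b$ meet at probability about $\sqrt\epsilon$, where the comparison is satisfied and reverse KL is weak.

We prove three results.

- **Exact gradients.** We locate the weight that separates these behaviors and prove matching upper and lower bounds on both sides (Theorem 4.1). No assumption is made on the trajectory.
- **Sampled tokens.** We show that FPD exactly halves the exponent of the expected recovery time once there are four tokens (Theorem 4.2).
- **A pooled rival.** For a comparison that equals FPD on two tokens, we prove a nonasymptotic logarithmic bound in every vocabulary (Theorem 4.3).

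## 2 Related Work

**Rare tokens in distillation.** Song et al. (2026) is the closest work, and we use its model. Strauss et al. (2026) prove that forward KL raises unlikely tokens substantially faster than reverse KL. Zhang et al. (2026) analyze a single sampled-token update. The loss in Theorem 4.3 is the target-class term of Zhao et al. (2022). Ni et al. (2026) also combine a pooled residual symbol with sampled reverse KL. Our contribution for that loss is the recovery bound.

**Softmax policy gradient.** Reverse KL at one prefix is an entropy-regularized bandit objective. Mei et al. (2020a) write its gradient step as a linear recursion with matrix $\operatorname{diag}(p)-pp^\top$, which is the starting point of Lemma A.1. Slow escape from poor initializations was studied by Mei et al. (2020b). Mei and Osband (2026) accelerate escape by gating the gradient.

**Side effects of pairwise losses.** Razin et al. (2024) show that preference training can move probability to responses outside the compared pair. Song et al. (2026) observe that one fork step can reduce the mass of the pair. Our results determine when this effect persists and how much time it costs.

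## 3 Preliminaries

**Setup.** Fix a prefix, a vocabulary $\mathcal V$ of size $V\ge2$, a full-support teacher $\pi$, and distinct tokens $a,b$. The student is $p=\operatorname{softmax}(z)$ with free logits. Write
$$\mathcal W=\mathcal V\setminus\{a\},\qquad \mathcal R=\mathcal V\setminus\{a,b\},\qquad q=\frac{\pi_a}{\pi_a+\pi_b},\qquad \Lambda=\log\frac1{\pi_{\min}} .$$

**Updates.** Let $K=\mathrm{KL}(p\|\pi)$ and $\ell_v=\log(p_v/\pi_v)$, and let $\sigma$ be the logistic function. One FPD step of size $\eta>0$ is
$$z^+=z+\eta d+\eta\lambda\big(q-\sigma(z_a-z_b)\big)(e_a-e_b).\tag{1}$$
The *exact* update uses $d=-\nabla_zK$. The *sampled* update uses the unbiased estimate $d=\ell_Y(p-e_Y)$ with a fresh draw $Y\sim p$. Vanilla OPD is the case $\lambda=0$.

**Recovery time.** The student starts at $\epsilon e_a+(1-\epsilon)\mu$, where $\mu$ is a positive distribution on $\mathcal W$. Put $L=\log(1/\epsilon)$ and fix $\theta\in(0,\pi_a)$. The first step with $p_a\ge\theta$ is denoted $T_\lambda$ for exact updates and $\tau_\lambda$ for sampled updates. Song et al. treat $V=2$ and $\theta=1/2$. Asymptotic statements refer to $\epsilon\to0$. Positive constants $c,C$ may depend on everything except $\epsilon$.

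## 4 Recovery in a Full Vocabulary

### 4.1 Exact Gradients and the Critical Weight

Let $V\ge3$. For $t>0$ and $v\in\mathcal R$, let $y_v(t)$ be the positive solution of
$$\pi_v\,y\,e^{y}=\frac{\pi_b\,t\,e^{-t}}{V-2}.$$
Define
$$H(t)=\frac{V-2}{t}+\sum_{v\in\mathcal R}\frac1{y_v(t)},\qquad \lambda_c=\frac{V-1}{q\,\min_{t>0}H(t)}.\tag{2}$$
Lemma A.3 shows that $H$ is strictly convex and that
$$\frac{\pi_b}{e(1-\pi_a)}\ \le\ \frac{V-2}{V-1}\,q\lambda_c\ \le\ \frac{\pi_b}{e(1-\pi_a-\pi_b)}.\tag{3}$$

For $\lambda>0$, call $\mu$ *fast* or *slow* if, respectively,
$$T_\lambda=\frac{V-1}{V}\cdot\frac{L}{\eta\lambda q}+O(1)\qquad\text{or}\qquad T_\lambda=\Theta\Big(\frac1{\sqrt\epsilon\,L}\Big).$$

**Theorem 4.1 (Recovery under exact gradients).** *Let $\eta<2/(1+\max\{\lambda,\Lambda\})$. For every $\mu$, the student converges to $\pi$, and*
$$T_0=\Theta\Big(\frac1{\epsilon L}\Big),\qquad T_\lambda=O\Big(\frac1{\sqrt\epsilon\,L}\Big)\quad(\lambda>0).$$
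*If $V=2$, the initialization is fast for every $\lambda>0$. If $V\ge3$, the following hold.*

1. *For $\lambda>\lambda_c$, every $\mu$ is slow.*
2. *For $0<\lambda<\lambda_c$, there are a nonempty open set of fast $\mu$ and a nonempty open set of slow $\mu$ whose union has full Lebesgue measure.*
3. *Each $\mu$ is fast for all sufficiently small $\lambda>0$. The teacher's conditional distribution $\mu=\pi(\cdot\mid\mathcal W)$ is fast whenever $0<\lambda q<\pi_b/(e(1-\pi_a))$.*

*For fixed $\delta>0$, the same estimates hold for the time after which $\max_v|\ell_v|\le\delta$ permanently.*

**Interpretation.** FPD always gains a factor of order at least $\epsilon^{-1/2}$ over OPD. The exponential gain seen with two tokens is lost above $\lambda_c$. Increasing the fork weight can therefore change the recovery time from logarithmic to polynomial in $1/\epsilon$.

### 4.2 Sampled-Token Updates

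With two tokens, Song et al. prove logarithmic recovery on every sample path. With four, a run of draws of bounded length can separate $b$ from the remaining tokens, however small $\lambda$ is.

**Theorem 4.2 (Recovery under sampled tokens).** *Let $V\ge4$, $\eta\le1/5$ and $0<\eta\lambda\le2$. For every $\mu$,*
$$c\,\epsilon^{-1}\le\mathbb E\tau_0\le\epsilon^{-1-o(1)},\qquad c\,\epsilon^{-1/2}\le\mathbb E\tau_\lambda\le\epsilon^{-1/2-o(1)}.$$

### 4.3 A Pooled Rival

Separation cannot occur if the rival is all of $\mathcal W$. The Bradley–Terry loss of $a$ against $\mathcal W$ is $-\pi_a\log p_a-(1-\pi_a)\log(1-p_a)$. With $\tilde p=p(\cdot\mid\mathcal W)$, the update becomes
$$z^+=z+\eta d+\eta\lambda(\pi_a-p_a)(e_a-\tilde p).\tag{4}$$
This equals (1) when $V=2$. The combined objective is strictly convex in $p$ and minimized at $\pi$, so $\pi$ remains its only interior stationary distribution.

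**Theorem 4.3 (Logarithmic recovery in every vocabulary).** *Let $\eta,\lambda>0$ be arbitrary and put $\gamma=\pi_a-\theta$. Start from any positive student with $p_a=\epsilon<\theta$. Under (4), with exact or sampled $d$, the first time $\tau$ with $p_a\ge\theta$ satisfies*
$$\mathbb E\tau\le\frac{2(L+\Lambda)}{\eta\lambda\gamma}+\frac{2(1+\Lambda+\lambda)^2}{\lambda^2\gamma^2}.$$

All proofs are in Appendix A.

## 5 Analysis

**Size of the critical weight.** By (3), $\lambda_c$ is small when the teacher gives $b$ a small share of the mass outside $a$. In the case study of Song et al., $\pi_a\approx0.783272$ and $\pi_b\approx0.018421$. For $V>10^4$, (3) gives $0.032<\lambda_c<0.035$, however the remaining mass is distributed. From $\mu=\pi(\cdot\mid\mathcal W)$, exact-gradient recovery is thus logarithmic at $\lambda=0.03$ and polynomial at $\lambda=0.04$.

**Scope.** The results concern one prefix with free logits. They do not cover shared parameters, Adam or truncated sampling, and we report no experiments. Theorems 4.1 and 4.2 restrict the step size, which the two-token escape bounds do not. Their constants depend on $\pi$ and $\mu$. We leave open the case $\lambda=\lambda_c$, sampled FPD with $V=3$, and the removal of the $o(1)$ terms.

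## 6 Conclusion

In a full vocabulary, comparison with one fixed rival at least halves the exponent of the recovery time. Logarithmic recovery persists under exact gradients for small fork weights and fails above an explicit threshold. Comparison with all other tokens at once gives logarithmic recovery under both exact and sampled updates.

## A Analysis of the Recovery Times

### A.1 Logit Updates as Averaging

Put $x=z-\log\pi$, shifted so that initially $x_v=\log(p_v/\pi_v)$. Then $x_a$ starts at $-L+O(1)$ and the other coordinates start at $O(1)$. Write
$$Z=\sum_v\pi_ve^{x_v},\qquad \bar x=\sum_vp_vx_v,\qquad m=\max_vx_v,\qquad \operatorname{osc}x=m-\min_vx_v .$$
Let $\langle x\rangle_{\mathcal S}$ be the unweighted mean of $x$ over a set $\mathcal S$. We have $\ell_v=x_v-\log Z$ and $K=\bar x-\log Z$, so
$$m-\Lambda\le\log Z\le\bar x\le m,\qquad \ell_v\le\Lambda,\qquad \mathbb E_{Y\sim p}\,\ell_Y^2\le\Lambda^2+1.\tag{5}$$
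The last bound uses $p_v\ell_v^2=\pi_ve^{\ell_v}\ell_v^2\le\pi_v$ for $\ell_v<0$. The exact direction satisfies
$$d_v=p_v(\bar x-x_v),\qquad |d_v|\le p_v\big(\Lambda+\log(1/p_v)\big)\le\Lambda+1.\tag{6}$$

The fork term in (1) is $\eta\lambda\varphi(x_b-x_a)(e_a-e_b)$, where $\varphi(r)=q-\sigma(\operatorname{logit}q-r)$. Here $\varphi(0)=0$, $0<\varphi'\le1/4$, and $\varphi(r)=q-O(e^{-r})$ as $r\to\infty$. Every update has coordinate sum zero, so at all times
$$\textstyle\sum_vx_v=-L+O(1).\tag{7}$$

**Lemma A.1 (Time to close a gap).** *Let $\eta(1+\lambda)\le2$. Under exact updates, $m$ and $\operatorname{osc}x$ are nonincreasing. From a state with $\operatorname{osc}x=r_0$, at most $C_\delta e^{r_0}/(1+r_0)$ steps are needed to reach $\operatorname{osc}x\le\delta$.*

*Proof.* Write $\varphi(x_b-x_a)=\kappa(x_b-x_a)$ with $\kappa\in[0,1/4]$. Then $x^+=Px$ for a symmetric matrix $P$ with unit row sums. Its off-diagonal entries are $\eta p_vp_{v'}$, with $\eta\lambda\kappa$ added on the pair $\{a,b\}$. Its diagonal entries are at least $1-\eta(1+\lambda)/4\ge1/2$. Thus $P$ is doubly stochastic, which proves the first claim.

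The convex function
$$\Psi(x)=\Big(\sum_ve^{x_v}\Big)\Big(\sum_ve^{-x_v}\Big)$$
does not increase under doubly stochastic matrices, by Jensen's inequality for each factor. Suppose $r=\operatorname{osc}x>\delta$, with the minimum at $i$ and the maximum at $j$. Then $e^r\le\Psi\le V^2e^r$, and by (5), $P_{ij}\ge\alpha:=\eta\pi_{\min}^2e^{-r}$.

Put $P'=I-\alpha(e_i-e_j)(e_i-e_j)^\top$. Both $P'$ and $2P-P'$ are doubly stochastic, so $\Psi(Px)\le\frac12\Psi(P'x)+\frac12\Psi(x)$. The matrix $P'$ transfers the amount $h=\alpha r\le\min\{1,r/2\}$ from $x_j$ to $x_i$. This lowers the second factor of $\Psi$ by $e^{-x_i}(1-e^{-h})(1-e^{h-r})$. Hence
$$\Psi(x)-\Psi(x^+)\ge\tfrac12e^r(1-e^{-h})(1-e^{h-r})\ge c_\delta r\ge c'_\delta\log\Psi(x).$$
Reducing $\Psi$ from $\Psi_0$ to $\sqrt{\Psi_0}$ takes $O(\Psi_0/\log\Psi_0)$ steps. Since $\Psi\ge V^2$, at most $O(\sqrt{\Psi_0})$ further steps can have $r>\delta$. ∎

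Note that $\operatorname{osc}x\le\delta$ implies $|\ell_v|\le\delta$ for all $v$. With $\delta=\log(\pi_a/\theta)$, it implies $p_a\ge\theta$.

### A.2 Delay after the Rival Separates

For $v\in\{a,b\}$, define the depth $g_v=\langle x\rangle_{\mathcal R}-x_v$.

**Lemma A.2 (Delay after separation).** *Let $V\ge3$ and $0<\eta\lambda\le2$. There is $G=G(\pi,\eta,\lambda)$ with the following property. Fix $C_0$, let $\epsilon$ be small, and start from a state with $g_a\ge g_b\ge G$ and $g_a\ge L-C_0$. Then exact updates keep $p_a<\theta$ for at least $c/(\sqrt\epsilon L)$ steps. Sampled updates do so for $c/\sqrt\epsilon$ steps with probability at least $1/2$.*

*For $\lambda=0$ and $V\ge2$, both statements hold from the initial state with $\epsilon$ in place of $\sqrt\epsilon$.*

*Proof.* The vector $g=(g_a,g_b)$ obeys $g^+=\mathcal T(g)+\xi$, where
$$\mathcal T(g)=g+\eta\lambda\varphi(g_a-g_b)\,(-1,1),\qquad \|\xi\|_\infty\le2\eta(|d_a|+|d_b|).$$
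The Jacobian of $\mathcal T$ is doubly stochastic, so $\mathcal T$ is nonexpansive in $\|\cdot\|_\infty$.

If $\min g\ge h\ge1$, then (5) gives $p_a,p_b\le e^{\Lambda-h}$. For exact updates, (6) yields $\|\xi\|_\infty\le Che^{-h}$. For sampled updates, separating the event $Y\in\{a,b\}$ yields
$$\mathbb E\min\{1,\|\xi\|_\infty\}\le(p_a+p_b)(1+2\eta\,\mathbb E|\ell_Y|)\le Ce^{-h}.$$

Let $\hat g^{(j)}$ be the orbit of $\mathcal T$ from the same state. The sum and the order of its coordinates are preserved. The smaller coordinate never decreases, and it gains at least $\eta\lambda\varphi(1)$ per step while the two differ by at least $1$. For $G\ge2$, it follows that $\hat g^{(j)}_a\ge(L-C_0)/2$ and
$$\hat g^{(j)}_b-1\ge h_j:=\min\{G-1+j\eta\lambda\varphi(1),\ (L-C_0-3)/2\}.$$

Let $\nu$ be the first $k$ with $\sum_{j<k}\min\{1,\|\xi^{(j)}\|_\infty\}\ge1$. For $j<\nu$, nonexpansiveness gives $\|g^{(j)}-\hat g^{(j)}\|_\infty<1$. Hence $\min g^{(j)}\ge h_j$ and $p_a=O(\sqrt\epsilon)<\theta$. By Markov's inequality, sampled updates satisfy
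$$\mathbb P(\nu\le N)\le C\sum_{j<N}e^{-h_j}\le C_1e^{-G}+C_2N\sqrt\epsilon .$$
For exact updates, the same sum bounds the indicator of $\{\nu\le N\}$ by $C_1Ge^{-G}+C_2N\sqrt\epsilon L$. Here $C_1$ depends only on $\pi,\eta,\lambda$. Choose $G$ and then $N$ so that each term is at most $1/4$.

For $\lambda=0$, use the single depth $\langle x\rangle_{\mathcal W}-x_a$. Then $\mathcal T$ is the identity, $|\xi|\le2\eta|d_a|$, and $h_j=L-O(1)$. ∎

### A.3 Dynamics of the Remaining Tokens

Put $n=V-1$ and $f=\lambda q$. Let $\tilde p,\tilde\pi$ be the conditional distributions on $\mathcal W$, and write $\tilde K=\mathrm{KL}(\tilde p\|\tilde\pi)$ and $y_v=x_v-\mathbb E_{\tilde p}x$. Then
$$\partial_v\tilde K=\tilde p_vy_v,\qquad \tilde p_v=\tilde\pi_ve^{y_v+\tilde K},\qquad y_v\le\Lambda.\tag{8}$$
Over any fixed number of exact steps, $x_a=-L+O(1)$. As $\epsilon\to0$, the other coordinates therefore converge to the *limit orbit*
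$$x^+=x-\eta\nabla\tilde K(x)-\eta fe_b,\qquad x^{(0)}=\log(\mu/\pi)\in\mathbb R^{\mathcal W}.\tag{9}$$

Let $X$ be the zero-sum subspace of $\mathbb R^{\mathcal W}$, and let $w$ be the orthogonal projection of $(x_v)_{v\in\mathcal W}$ onto $X$. Then (9) becomes $w^+=\Phi(w)$, where $\Phi$ is the gradient step on $X$ for $F(w)=\tilde K(w)+fw_b$. Differentiating twice gives
$$\nabla^2\tilde K[h,h]=\sum_{v\in\mathcal W}\tilde p_v(1+y_v)(h_v-\mathbb E_{\tilde p}h)^2\le\tfrac12(1+\Lambda)\|h\|_2^2.\tag{10}$$
Under the step-size assumption of Theorem 4.1, $\eta\nabla^2\tilde K\prec I$. Consequently $D\Phi$ is positive definite everywhere, and
$$F(\Phi(w))\le F(w)-\tfrac\eta2\|\nabla F(w)\|_2^2.\tag{11}$$

**Lemma A.3 (Equilibria).** *Let $V\ge3$. For $\lambda>\lambda_c$, $F$ has no critical point. For $0<\lambda<\lambda_c$, it has exactly two. At one of them, $w^\star$, the Hessian is positive definite. At the other, it has a negative eigenvalue. Moreover, (3) holds.*

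*Proof.* The critical point equations are
$$\tilde p_vy_v=f/n\quad(v\in\mathcal R),\qquad \tilde p_by_b=-(n-1)f/n.\tag{12}$$
Put $t=-y_b>0$. Dividing these equations and using (8) gives $y_v=y_v(t)$. The condition $\sum\tilde p_v=1$ then reads $H(t)=n/f$.

Conversely, suppose $H(t)=n/f$, and set $x_b=-t$ and $x_v=y_v(t)$. Then $\sum_{\mathcal W}\pi_ve^{x_v}x_v=0$, so $y=x$. The products $\tilde p_vy_v$ have the ratios required by (12), and $\sum\tilde p_v=1$ fixes their scale. Critical points thus correspond bijectively to solutions of $H(t)=n/f$.

Define $\psi(r)=1/y$, where $y+\log y=r$. Its derivative $-1/(y(1+y))$ is negative and increasing. Each $1/y_v(t)$ is $\psi$ applied to the concave function $\log t-t+\text{const}$, and is therefore convex. So $H$ is strictly convex, and it diverges at $0$ and at $\infty$. The equation $H(t)=n/f$ has no solution for $\lambda>\lambda_c$. For $\lambda<\lambda_c$, it has one solution with $H'<0$ and one with $H'>0$.

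To find the sign of (10) at a critical point, shift $h\in X\setminus\{0\}$ so that $\mathbb E_{\tilde p}h=0$. If $h_b=0$, the form is positive. If $h_b=1$, then by Cauchy–Schwarz its minimum over the other coordinates is
$$\tilde p_b(1-t)+\tilde p_b^2\Big/\sum_{\mathcal R}\frac{\tilde p_v}{1+y_v}.$$
By (12), this has the sign of
$$\frac{n-1}t-(t-1)\sum_{\mathcal R}\frac1{y_v(1+y_v)}=-tH'(t).$$
This proves both Hessian claims. It also shows that a critical point with $t\le1$ must be $w^\star$.

For (3), take the critical point with $t=1$ and $f=n/H(1)\le q\lambda_c$. There $(n-1)f/n=\tilde p_b\ge\tilde\pi_b/e$, which gives the lower bound. The upper bound follows from $y_v(t)\le\pi_b/(e(n-1)\pi_v)$. ∎

A bounded orbit of $\Phi$ converges to a critical point. Indeed, (11) forces the gradients, and hence the steps, to tend to zero. The limit set is then a connected subset of the finite critical set.

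**Lemma A.4 (Separation or convergence).** *Under the assumptions of Theorem 4.1, if $g_b$ is bounded above along (9), then $w$ converges to a critical point of $F$.*

*Proof.* A step of (9) is a doubly stochastic average followed by a decrease of $x_b$, so $m$ is nonincreasing. Fix $v\in\mathcal R$. If $m-x_v\ge\Lambda$, then (5) and (6), applied on $\mathcal W$, show that $x_v$ does not decrease. Otherwise it decreases by at most $\eta(\Lambda+1)$. Thus $m-x_v$ stays bounded for each $v\in\mathcal R$. The bound on $g_b$ then bounds $m-x_b$, so $w$ is bounded. ∎

**Lemma A.5 (Logarithmic recovery).** *Under the assumptions of Theorem 4.1 with $\lambda>0$, $\mu$ is fast if $V=2$ or if its limit orbit converges to $w^\star$.*

*Proof.* Choose a closed ball $B$ about $w^\star$ on which $\Phi$ is a strict contraction. For $V=2$, take $B=X=\{0\}$. After a fixed number of steps and for all small $\epsilon$, the true iterate has $w\in B$ and $g:=\langle x\rangle_{\mathcal W}-x_a=L+O(1)$.

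Suppose $w\in B$ and $g\ge1$. Then $p_a=O(e^{-g})$, $\bar x=\mathbb E_{\tilde p}x+O(ge^{-g})$, and $\varphi(x_b-x_a)=q-O(e^{-g})$. Since $g+\frac V{V-1}x_a$ is conserved,
$$w^+=\Phi(w)+O(ge^{-g}),\qquad g^+=g-\frac V{V-1}\eta f+O(ge^{-g}).$$

Fix a large constant $G'$. While $g\ge G'$, the iterate stays in $B$, we have $p_a<\theta$, and $g$ falls by at least $\eta f/2$ per step. The errors therefore sum to $O(1)$, and this stage lasts $\frac{V-1}{V}L/(\eta f)+O(1)$ steps. At its end $\operatorname{osc}x=O(1)$, so Lemma A.1 completes recovery in $O(1)$ more steps. ∎

### A.4 Proof of Theorem 4.1

**General bounds.** Lemma A.1 gives convergence and $T_0=O(1/(\epsilon L))$. Lemma A.2 gives the matching lower bound.

For $\lambda>0$, let $k_1$ be the first time with $x_a\ge\min_{\mathcal W}x-1$. Before $k_1$, we have $d_a\ge0$, and the fork raises $x_a$ by at least $\eta\lambda\varphi(1)$ per step. Since $m\le C$, it follows that $k_1=O(L)$. Steps are bounded, so $|x_a-\min_{\mathcal W}x|\le C$ at time $k_1$. Also, (7) and $m\le C$ give $x_a+\min_{\mathcal W}x\ge-L-C$. Hence $\operatorname{osc}x\le L/2+C$ at that time, and Lemma A.1 gives $T_\lambda=O(1/(\sqrt\epsilon L))$. The case $V=2$ is Lemma A.5.

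**Claims 1 and 2.** Let $\mathcal S$ be the set of $\mu$ whose limit orbit has $g_b>G$ at some time, with $G$ from Lemma A.2. This set is open, and it is nonempty because $\mu_b$ may be arbitrarily small. For $\mu\in\mathcal S$ and small $\epsilon$, the true iterate meets the hypotheses of Lemma A.2 after a fixed number of steps. So $\mu$ is slow.

For $\mu\notin\mathcal S$, the orbit converges to a critical point by Lemma A.4. This is impossible when $\lambda>\lambda_c$, which proves claim 1.

When $\lambda<\lambda_c$, the basin of $w^\star$ is open and nonempty, and it is fast by Lemma A.5. Every remaining orbit converges to the other critical point, where $D\Phi$ has an eigenvalue greater than $1$. We use the following theorem of Lee et al. (2019). For a $C^1$ self-map of a Euclidean space with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set. Since $\mu\mapsto w^{(0)}$ is a diffeomorphism, claim 2 follows.

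**Claim 3.** The derivative $D\Phi$ does not depend on $f$. By (10), $\Phi$ is a strict contraction on a closed ball about $0$. For $f=0$, the orbit tends to $0$ by Lemma A.1. For small $f$, the orbit still enters the ball and the ball is invariant. The orbit then converges to a fixed point with positive definite Hessian, which must be $w^\star$.

Now let $\mu=\tilde\pi$ and $f<\tilde\pi_b/e$. Interpolate (9) linearly between integer times, and set $\omega(s)=\nabla\tilde K(x(s))+fe_b$. Initially $y=0$ and $\omega=fe_b$. For an integer $k$ and $s\in[k,k+1]$,
$$\omega(s)=\Big(I-\eta\int_k^s\nabla^2\tilde K(x(r))\,dr\Big)\omega(k).$$
By (10), the Hessian has diagonal entries below $1/\eta$ and off-diagonal entries $-\tilde p_v\tilde p_{v'}(1+y_v+y_{v'})$.

Let $s^*$ be the first time at which $y_v+y_{v'}=-1$ for some $v\ne v'$. Up to $s^*$, the displayed matrix has nonnegative entries, so $\omega\ge0$. This means that $y_v\ge0$ on $\mathcal R$ and $\tilde p_by_b\ge-f$. If $y_b=-1$ at such a time, then (8) gives $f\ge\tilde p_b\ge\tilde\pi_b/e$, a contradiction. By continuity, $y_b>-1$ up to and including $s^*$, which forces $s^*=\infty$.

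Thus $-1<y_v\le\Lambda$ for all $v$ at all times. The centered orbit is bounded and converges to a critical point with $t\le1$, namely $w^\star$. Lemma A.5 applies in both cases.

**Permanent accuracy.** Every upper bound above controls the time to reach $\operatorname{osc}x\le\delta$, and this condition persists. Every lower bound applies with $\theta=\pi_ae^{-\delta}$. This proves the last statement. ∎

### A.5 Potentials for Sampled-Token Updates

Assume $\eta\le1/5$ and $0\le\eta\lambda\le2$, and put $\beta=2\eta$. The next iterate is the midpoint of
$$x''=x+\beta\ell_Y(p-e_Y)\qquad\text{and}\qquad x+\beta\lambda\varphi(x_b-x_a)(e_a-e_b).$$
The second point is a convex combination of $x$ and the vector obtained by swapping $x_a$ and $x_b$. Hence every convex, permutation-invariant function $Q$ satisfies
$$Q(x^+)-Q(x)\le\tfrac12\big(Q(x'')-Q(x)\big).\tag{13}$$

**Lemma A.6 (A pathwise potential).** *The function $U=\sum_ve^{-x_v}$ is nonincreasing on every sample path. If $p_a<\theta$, then $\mathbb E[U^+-U\mid x]\le-ce^{-m}$.*

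*Proof.* Put $s=\beta\ell_Y(1-p_Y)$. We have $e^{-x_v}=\pi_v/(Zp_v)$, and $(e^{\alpha t}-1)/t$ is nondecreasing in $t>0$ for every real $\alpha$. Since $p_v\le1-p_Y$ for $v\ne Y$,
$$\begin{aligned}
Z\,[U(x'')-U(x)]&=\sum_{v\ne Y}\frac{\pi_v}{p_v}\big(e^{-\beta\ell_Yp_v}-1\big)+e^{-\ell_Y}(e^s-1)\\
&\le\frac{1-\pi_Y}{1-p_Y}(e^{-s}-1)+e^{-\ell_Y}(e^s-1)\\
&\le(e^s-1)(e^{-\ell_Y}-e^{-s}).
\end{aligned}$$
The last step holds because $(1-\pi_Y)/(1-p_Y)-1$ has the sign of $s$. The result is nonpositive because $s$ lies between $0$ and $\ell_Y$.

Suppose $p_a<\theta$, and put $\delta=\log(\pi_a/\theta)$. For $Y=a$, the last line is at most
$$-\frac{\pi_a}{p_a}\big(1-e^{-\beta\delta(1-\theta)}\big)\big(1-e^{-(1-\beta)\delta}\big).$$
This draw has probability $p_a$. Now apply (13) and $Z\le e^m$. ∎

Initially $U=O(1/\epsilon)$. Together with (7), the lemma shows that on every path
$$\min_vx_v\ge-L-C,\qquad m\le VL+C.\tag{14}$$
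Summing the drift of $U$ then shows that the expected recovery time from any reachable state is $O(\epsilon^{-V-1})$. The correct exponent requires a better bound on $m$.

**Lemma A.7 (Control of the largest coordinate).** *Fix $\zeta\in(0,1)$ and $N\ge1$. The probability that $m>\zeta L$ at some step $k\le\epsilon^{-N}$ is $O(\epsilon^N)$.*

*Proof.* Put $s=N(V+2)/\zeta$ and $Q(x)=\prod_v(1+e^{-sx_v})$, which is convex and permutation-invariant. We first show that
$$\mathbb E[Q(x^+)\mid x]\le(1+Ce^{-sm})\,Q(x)\qquad\text{whenever }m\ge0.\tag{15}$$

Call $v$ light if $p_v\le\kappa:=1/(sV)$, and heavy otherwise. Obtain $x'$ from $x$ by adding $\beta\ell_Yp_v$ to each light coordinate. Expanding the product writes $Q(x')/Q(x)$ as a convex combination of terms $e^{-\alpha\ell_Y}$ with $0\le\alpha\le1$. Neither the weights nor the values of $\alpha$ depend on $Y$. Hölder's inequality gives $\mathbb Ee^{-\alpha\ell_Y}=\sum_vp_v^{1-\alpha}\pi_v^\alpha\le1$, so $\mathbb EQ(x')\le Q(x)$.

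Passing from $x'$ to $x''$ changes only the coordinate $Y$ and the heavy coordinates. There are two cases.

- Suppose $\ell_Y\ge5\log\kappa$. By (5), all these coordinates of $x''$ are at least $m-C$. Their factors in $Q$ are at most $1+Ce^{-sm}$, so $Q(x'')\le(1+C'e^{-sm})Q(x')$.
- Suppose $\ell_Y=-g<5\log\kappa$, so that $Y$ is light. Its coordinate rises by $\beta g$ and ends at or below $\log Z-(1-\beta)g$. The heavy coordinates fall by at most $\beta g$ in total and end at or above $\log Z+\log\kappa-\beta g$. As $1-2\beta\ge1/5$, they end above $x''_Y$. Since $t\mapsto\log(1+e^{-st})$ is convex and decreasing, $Q(x'')\le Q(x')$.

With (13), this proves (15). Because $\sum_vx_v$ is conserved, (15) also holds for $\bar Q=\prod_v(1+e^{sx_v})=e^{s\sum_v x_v}Q$.

One update raises $m$ by at most a constant. Indeed, the fork increment is bounded, and so is the base increment when $\ell_Y\ge0$. When $\ell_Y<0$, the base step raises only $x_Y$ and leaves it below $\log Z$.

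Put $h=\zeta L/(V+2)$ and $T=\epsilon^{-N}=e^{sh}$. If $m$ exceeds $(V+2)h$ by time $T$, then there is an earlier time $j$ with $m\in[h,h+C]$, from which $m$ stays at least $h$ until that exceedance. At time $j$, we have $\bar Q\le Ce^{sVh}$. At the exceedance, $\bar Q\ge e^{s(V+2)h}$.

For fixed $j$, the process $\bar Q_k(1+C/T)^{-(k-j)}$, stopped when $m<h$, is a nonnegative supermartingale. Since $(1+C/T)^T\le e^C$, Ville's maximal inequality bounds the probability of the event for this $j$ by $O(e^{-2sh})=O(T^{-2})$. A union bound over $j\le T$ completes the proof. ∎

### A.6 Proof of Theorem 4.2

**Upper bounds.** Fix $0<\zeta<1/(4V)$, and let $\rho$ be the first time with $m>\zeta L$. Before $\tau_\lambda\wedge\rho$, Lemma A.6 lowers $U$ by at least $c\epsilon^\zeta$ per step in expectation. Hence $\mathbb E[\tau_0\wedge\rho]=O(\epsilon^{-1-\zeta})$.

For $\lambda>0$, let $k_1$ be the first time with $x_a\ge-L/2-V\zeta L$. Before $k_1\wedge\rho$ and for small $\epsilon$, (5), (7) and $V\ge4$ give
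$$x_v\ge-L/2+1\quad(v\in\mathcal W),\qquad \log Z\ge-L/4-C.$$
Thus $p_a=O(\epsilon^{1/4})$. By (14), $|\ell_Y|=O(L)$, so $d_a\ge-O(L\epsilon^{1/4})$. The fork raises $x_a$ by at least $\eta\lambda\varphi(1)$, and therefore $k_1\wedge\rho=O(L)$ on every path.

Suppose $k_1\le\rho$, and consider a coordinate $v\in\mathcal W$ in the step ending at $k_1$. If $\ell_Y\ge0$ or $p_v\le1/L$, it falls by $O(1)$. Otherwise it starts above $\log Z-\log L$ and, by (14), falls by at most $\eta(\log Z+L)+C$. It then ends above
$$(1-\eta)\log Z-\eta L-\log L-C\ge-0.4L-o(L).$$
So $U=O(\epsilon^{-1/2-V\zeta})$ at time $k_1$, and
$$\mathbb E[\tau_\lambda\wedge\rho]=O\big(\epsilon^{-1/2-(V+1)\zeta}\big).$$

It remains to remove $\rho$, for any $\lambda\ge0$. Put $B=\mathbb E[\tau_\lambda\wedge\rho]$ and $N=V+1$. Lemma A.7 and Markov's inequality give
$$\mathbb P(\rho<\tau_\lambda)\le\mathbb P(\rho\le\epsilon^{-N})+\mathbb P(\tau_\lambda\wedge\rho>\epsilon^{-N})\le(C+B)\epsilon^N.$$
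On this event, the expected remaining time is $O(\epsilon^{-N})$, as noted after (14). Hence $\mathbb E\tau_\lambda=O(1+B)$. Since $\zeta$ is arbitrary, both upper bounds follow.

**Lower bounds.** Lemma A.2 covers $\lambda=0$. For $\lambda>0$, choose distinct $u,u'\in\mathcal R$, and suppose that $u$ is drawn at every step. As $\epsilon\to0$, the logits on $\mathcal W$ follow
$$z^+=z+\eta\ell(\tilde p-e_u)-\eta fe_b,\qquad \ell=\log(\tilde p_u/\pi_u).$$

The condition $\tilde p_u\ge\pi_u$ persists once it holds. Under this condition, the base step lowers $\operatorname{logit}\tilde p_u$ by at most
$$2\eta\ell\le\ell\le\operatorname{logit}\tilde p_u-\operatorname{logit}\pi_u,$$
and lowering $z_b$ can only raise $\tilde p_u$. We deduce that all logits on $\mathcal R$ are bounded below.

- If the condition eventually holds, the logits on $\mathcal R\setminus\{u\}$ are eventually nondecreasing, and $z_u\ge z_{u'}+\log\pi_u$.
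- If it never holds, $z_u$ increases and all other logits decrease. The inequality $\tilde p_u<\pi_u$ then bounds $z_u$ above. Its total increase equals the total decrease of the other logits under base steps, so that decrease is finite.

The sum of the logits falls by $\eta f$ per step. Hence $z_b\to-\infty$ and $g_b\to\infty$.

Choose $k_0$ with $g_b>G$ after $k_0$ such draws. In the true process, the probability that the first $k_0$ draws equal $u$ has a positive limit as $\epsilon\to0$. On this event, $g_a=L+O(1)$ and recovery has not occurred. For small $\epsilon$, Lemma A.2 applies at time $k_0$ and gives $\mathbb E\tau_\lambda\ge c\epsilon^{-1/2}$. ∎

### A.7 Proof of Theorem 4.3

Let $m_0$ be the initial value of $m$, so that $m_0-x_a^{(0)}\le L+\Lambda$. Put $s_v=(x_v-m_0)_+$ and $S=\sum_vs_v^2$. Initially $S=0$. With $\Delta=x^+-x$,
$$S^+\le S+2\langle s,\Delta\rangle+\|\Delta\|_2^2.$$

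Condition on a state before $\tau$. Since $s_v$ is a nondecreasing function of $x_v$,
$$\mathbb E\langle s,d\rangle=-\operatorname{Cov}_p(s,x)\le0.$$
Also, $p_a<\pi_a$ gives $x_a<\log Z\le\bar x$, and hence $x_a\le\mathbb E_{\tilde p}x$. Jensen's inequality then gives $\langle s,e_a-\tilde p\rangle\le0$.

Both $p-e_Y$ and $e_a-\tilde p$ have norm at most $\sqrt2$. By (5), $\mathbb E\|\Delta\|_2^2\le\eta^2D^2$ with $D=\sqrt2(1+\Lambda+\lambda)$. This also covers the exact direction, which is the mean of the sampled one. Finally, $\mathbb Ed_a=p_a(\bar x-x_a)\ge0$. Altogether,
$$\mathbb E[S^+-S\mid x]\le\eta^2D^2,\qquad \mathbb E[\Delta_a\mid x]\ge\eta\lambda\gamma.$$

Stop at $\tau\wedge k$ and put $t=\mathbb E[\tau\wedge k]$. Since $x_a\le m_0+\sqrt S$ at all times,
$$\eta\lambda\gamma\,t\le L+\Lambda+\eta D\sqrt t\le L+\Lambda+\frac{\eta\lambda\gamma\,t}2+\frac{\eta D^2}{2\lambda\gamma}.$$
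Rearranging and letting $k\to\infty$ gives the stated bound. ∎
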